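\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\cX{\mathcal{X}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\Tr{\mathrm{Tr}}
\def\Prob{\mathrm{Prob}}
\def\Opt{\mathrm{Opt}}
\def\Risk{\mathrm{Risk}}
\def\RiskOpt{\mathrm{RiskOpt}}
\def\RiskLin{\mathrm{RiskLin}}
\def\conv{\mathrm{conv}}
\def\wpoly{\widehat{w}_{\mathrm{poly}}}
\def\qed{\hfill$\square$\par\smallskip}

\begin{document}
\title{The exact order of suboptimality of linear estimates on ellitopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bekri, Juditsky and Nemirovski showed that the semidefinite programs which
produce linear and polyhedral estimates on ellitopes reduce to one another.
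Under Gaussian noise, the resulting linear estimate is known to be minimax
within a factor $O(\sqrt{\ln(2K)\ln(2L)})$. Here $K$ and $L$ are the ellitopic
dimensions of the signal set and of the polar of the unit ball of the loss.
We find the best possible factor for all $K$ and $L$, up to an absolute
constant. It is
\[
\vartheta=\sqrt{D\,\ln\big(2+\min[K,L]/D\big)},\qquad D=\ln(2\max[K,L]).
\]
Specifically, we (a) construct, for all $K$ and $L$, a problem in which the
worst-case expected loss of every linear estimate is of order $\vartheta$ times
that of a polyhedral estimate or larger, and (b) prove that the semidefinite
design is always minimax within $O(\vartheta)$. The known product of logarithms
is therefore unimprovable when $\min[K,L]\geq D^2$, while the smaller logarithm
can be removed when $\min[K,L]\leq D$. For the $\epsilon$-risk, $\epsilon\leq1/2$,
of the polyhedral estimate built from $m$ observations, the same analysis
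replaces the known factor $\sqrt{\ln(2K)\ln(2L)\ln(2m/\epsilon)}$ with
$\sqrt{\ln(2L)\ln(2Km/\epsilon)}$.
\end{abstract}

\section{Introduction}
This paper determines how much accuracy can be lost by using a linear estimate
in a linear inverse problem on an ellitope. We observe
\begin{equation}\label{obs}
\omega=Ax+\sigma\xi,\qquad \xi\sim\cN(0,I_m),
\end{equation}
where $A\in\bR^{m\times n}$ and $\sigma>0$ are known and the signal $x$ lies in
a known set $\cX$. We want to estimate $Bx$, $B\in\bR^{\nu\times n}$, with the
error measured in a norm $\|\cdot\|$.

Two kinds of estimates are of interest. A {\em linear estimate} is
$\omega\mapsto H^T\omega$. A {\em polyhedral estimate} with contrast matrix $H$ is
\begin{equation}\label{poly}
\wpoly(\omega)=B\widehat{x},\qquad
\widehat{x}\in\mathop{\mathrm{Argmin}}_{x'\in\cX}\|H^T(\omega-Ax')\|_\infty .
\end{equation}
Suppose that $\cX$ and the polar of the unit ball of $\|\cdot\|$ are ellitopes
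defined by $K$ and $L$ quadratic forms. Juditsky and Nemirovski
\cite{JNa,JNb,JNpoly,PUP} proved that estimates of both kinds can then be
designed by semidefinite programming, and are minimax within logarithmic factors.
For the linear estimate the factor is $O(\sqrt{\ln(2K)\ln(2L)})$.
Bekri, Juditsky and Nemirovski \cite{BJN} showed that the two design problems
reduce to each other, with a loss of a factor 2 in the risk bound. This allows
one First Order algorithm to compute both estimates.

The reduction compares {\em bounds} on risks. We ask what it can cost in the
risks themselves, and whether a better design of the linear estimate could do
without the product of logarithms. For Gaussian noise and expected loss, both
questions are answered by
\begin{equation}\label{theta}
\vartheta(K,L)=\sqrt{D\Delta},\qquad D=\ln(2\max[K,L]),\qquad
\Delta=\ln\big(2+\min[K,L]/D\big).
\end{equation}
For all $K$ and $L$ we construct a problem in which a polyhedral estimate beats
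{\em every} linear estimate by a factor of order $\vartheta$. The statement is
unconditional, and covers linear estimates however they are computed. We also
show that the design of \cite{BJN} never loses more than $O(\vartheta)$ against
the minimax risk. For $K=L$ the factor is of order $\ln(2K)$, which is the square
of what either logarithm gives alone.

The closest lower bounds known to us are the following. Nemirovski, Roos and
Terlaky \cite{NRT} showed that semidefinite relaxation can overestimate the
maximum of a quadratic form on an ellitope by a factor of order $\ln K$. This
limits the risk bound, but not the estimate. Without noise, the gap between linear
and nonlinear recovery is a problem of extending linear operators (see, e.g.,
\cite{CW}), and the projection constant of Euclidean space yields a gap
$\sqrt{\ln K}$. With noise, nonlinear estimates are known to beat linear ones on
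a Euclidean ball under $\ell_p$-losses with $p>2$ \cite{DJ}. We know of no earlier
example in which the two logarithms multiply. Our examples build on the iterated
$\ell_1$- and $\ell_\infty$-sums of Figiel, Lindenstrauss and Milman \cite{FLM}
and on Kashin's decomposition \cite{Kashin}. Our upper bound uses the Gaussian
prior which \cite{JNa,JNb} extract from the dual of the design problem, together
with the Gaussian correlation inequality.

Section \ref{sec:main} describes the setting and states the results.
Section \ref{sec:ex} contains the examples. The upper bound is proved in
Section \ref{app:A} of the appendix, and the lemmas behind the examples in
Section \ref{app:B}.

\section{Linear and polyhedral estimates}\label{sec:main}
\subsection{Estimation problem}
Let $\cB_*$ be the polar of the unit ball of $\|\cdot\|$. We assume that
$\cX$ and $\cB_*$ are {\em basic ellitopes} of {\em ellitopic dimensions}
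$K$ and $L$:
\[
\begin{array}{rcl}
\cX&=&\{x\in\bR^n:\ \exists t\in\cT:\ x^TT_kx\leq t_k,\ k\leq K\},\\
\cB_*&=&\{y\in\bR^\nu:\ \exists s\in\cS:\ y^TS_\ell y\leq s_\ell,\ \ell\leq L\}.
\end{array}
\]
Here $T_k,S_\ell\succeq0$, $\sum_kT_k\succ0$ and $\sum_\ell S_\ell\succ0$. The
sets $\cT\subset\bR^K_+$ and $\cS\subset\bR^L_+$ are convex and compact, have
nonempty interiors, and contain with each point all smaller nonnegative vectors.
Ellitopic dimensions can always be increased by repeating a constraint.

The {\em risk} and the {\em $\epsilon$-risk} of an estimate $\widehat{w}$ are
\begin{align*}
\Risk[\widehat{w}]&=\sup_{x\in\cX}\bE\|\widehat{w}(\omega)-Bx\|,\\
\Risk_\epsilon[\widehat{w}]&=\inf\big\{\rho:\
\Prob\{\|\widehat{w}(\omega)-Bx\|>\rho\}\leq\epsilon\ \ \forall x\in\cX\big\}.
\end{align*}
Their infima over all estimates are $\RiskOpt$ and $\RiskOpt_\epsilon$, and
$\RiskLin$ is the infimum of $\Risk$ over linear estimates. By Markov's inequality,
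\begin{equation}\label{median}
\RiskOpt_{1/2}\leq\min[2\,\RiskOpt,\ \RiskOpt_\epsilon],\qquad 0<\epsilon\leq1/2.
\end{equation}
Below, $O(1)$, $c$ and $C$ denote positive absolute constants, and $\asymp$
means equality up to such constants.

\subsection{The estimates}
Put $\Lambda=\sum_\ell\lambda_\ell S_\ell$ and $\Xi=\sum_k\mu_kT_k$, and let
$\phi_\cS,\phi_\cT$ be the support functions of $\cS,\cT$. For $\chi\geq1$, the
design problem of \cite{BJN} is
\begin{equation}\label{design}
\Opt_\chi=\min_{\lambda\geq0,\,\mu\geq0,\,\Theta\succeq0}
\left\{\phi_\cS(\lambda)+\phi_\cT(\mu)+\sigma^2\chi^2\Tr(\Theta):
\begin{bmatrix}\Lambda&\frac12B\\ \frac12B^T&\Xi+A^T\Theta A\end{bmatrix}\succeq0\right\}.
\end{equation}
Let $\chi=\sqrt{2\ln(2m/\epsilon)}$, and take as contrast a positive multiple of
an orthogonal matrix of eigenvectors of an optimal $\Theta$. The resulting
polyhedral estimate satisfies
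\begin{equation}\label{polybound}
\Risk_\epsilon[\wpoly]\leq2\,\Opt_\chi
\end{equation}
(see \cite[Section 2.2.2]{BJN} and \cite[Section 5.1.5]{PUP}). Scaling the
contrast does not affect (\ref{poly}), so we speak of {\em orthogonal contrasts}.

The passage to a linear estimate is \cite[Lemma 2.1]{BJN}. The usual formula for
the Wiener filter gives it without the factor 2.

\begin{lemma}\label{lem:lin}
Let $(\lambda,\mu,\Theta)$ be feasible for (\ref{design}) with $\mu>0$. The linear
estimate with $H=\Theta A(\Xi+A^T\Theta A)^{-1}B^T$ has risk at most
$\phi_\cS(\lambda)+\phi_\cT(\mu)+\sigma^2\Tr(\Theta)$. In particular,
$\RiskLin\leq\Opt_1$.
\end{lemma}

\subsection{From polyhedral to linear estimates: the exact price}
Our main result is the following lower bound.

\begin{proposition}\label{prop:low}
For all positive integers $K$ and $L$ there is an estimation problem with
ellitopic dimensions $K,L$, with square nonsingular $A$ and with $B\neq0$, such that
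\begin{equation}\label{low}
\RiskLin\geq c\,\vartheta(K,L)\,\Risk[\wpoly]
\end{equation}
for the polyhedral estimate with contrast $I_m$.

If $K\geq C\ln(2L)$, the problem can be chosen so that $\cX$ is a cube and
(\ref{low}) holds for every orthogonal contrast, including the one yielded by
(\ref{design}).
\end{proposition}

It is matched by an upper bound.

\begin{proposition}\label{prop:up}
For every estimation problem with ellitopic dimensions $K,L$ and every $\chi\geq1$,
\begin{equation}\label{up}
\Opt_\chi\leq O(1)\Big[\vartheta(K,L)+\chi\sqrt{\ln(2L)}\Big]\RiskOpt_{1/2}.
\end{equation}
\end{proposition}

\begin{corollary}\label{cor:exact}
Let the suprema below be taken over all problems with ellitopic dimensions $K,L$
and $B\neq0$. Then, for every $\chi\geq1$,
\[
\sup\frac{\RiskLin}{\RiskOpt}\asymp\vartheta(K,L),\qquad
\sup\frac{\Opt_\chi}{\RiskOpt}\asymp\vartheta(K,L)+\chi\sqrt{\ln(2L)}.
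\]
\end{corollary}

\paragraph{Remarks.}
\begin{itemize}
\item One always has $\vartheta\leq O(1)\sqrt{\ln(2K)\ln(2L)}$. If
$\min[K,L]\geq D^2$, the two sides are of the same order. In this range no choice
of a linear estimate improves the guarantee of \cite[Proposition 4.16]{PUP},
quoted as (9) in \cite{BJN}. If $\min[K,L]\leq D$, then $\vartheta\asymp\sqrt D$,
and the smaller of the two logarithms disappears.

\item In the problems of Proposition \ref{prop:low}, the polyhedral estimate is
minimax within an absolute constant. Indeed, by (\ref{low}),
Lemma \ref{lem:lin} and (\ref{up}),
$\Risk[\wpoly]\leq O(1)\Opt_1/\vartheta\leq O(1)\RiskOpt$. So (\ref{design})
bounds the risks of both estimates, although these risks may differ by a factor
of order $\vartheta$.

\item By (\ref{median}), (\ref{polybound}) and (\ref{up}), for $\epsilon\leq1/2$
the polyhedral estimate designed by (\ref{design}) satisfies
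\[
\Risk_\epsilon[\wpoly]\leq O(1)\sqrt{\ln(2L)\,\ln(2Km/\epsilon)}\ \RiskOpt_\epsilon .
\]
The bound of \cite[Proposition 5.10]{PUP} quoted in \cite{BJN} contains the
product of $\ln(2K)$ and $\ln(2m/\epsilon)$, where this one contains their sum.

\item The second relation of Corollary \ref{cor:exact} concerns the value of
(\ref{design}), with $\chi$ as a free parameter. We do not claim a matching lower
bound on the actual risk of the polyhedral estimate.
\end{itemize}

\section{Problems where all linear estimates fail}\label{sec:ex}
In this section we prove Proposition \ref{prop:low}. By the {\em gap} of a problem
we mean the ratio $\RiskLin/\Risk[\wpoly]$.

\subsection{From projections to estimates}
Three of our four examples come from the next lemma. It is a noisy form of the
trace duality bound on projection constants (see, e.g., \cite{TJ}).

\begin{lemma}\label{lem:proj}
Let $\Gamma\in\bR^{n\times\nu}$ have trivial kernel, let $\|\cdot\|$ be a norm on
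$\bR^\nu$, and let $y$ be a random vector with finitely many values, all in $\cB_*$.
Suppose that for some $\kappa,\theta>0$
\begin{equation}\label{config}
\|e\|\leq\kappa\|\Gamma e\|_\infty,\qquad
\bE|y^Te|\geq\theta\|\Gamma e\|_\infty\qquad\forall e\in\bR^\nu .
\end{equation}
Put
\[
\cX=[-1,1]^n,\quad B=(\Gamma^T\Gamma)^{-1}\Gamma^T,\quad P=\Gamma B,\quad
\sigma=\frac1{2n},\quad A=I_n-P+\sigma^2P .
\]
Then $\RiskLin\geq\theta\nu/2$, and $\Risk[\wpoly]\leq3\kappa$ for every
orthogonal contrast. The gap is thus at least $\theta\nu/(6\kappa)$.
\end{lemma}

The cube has ellitopic dimension $n$. If the unit ball of $\|\cdot\|$ is
$\conv(\pm V)$ for a finite set $V$, then $\cB_*=\{y:(v^Ty)^2\leq1,\ v\in V\}$ has
ellitopic dimension $|V|$. We therefore look for polytopes with few facets, few
vertices and large $\theta\nu$.

\subsection{The case $K\geq L$}
A {\em signed indicator} of a set $F$ is a vector with entries $\pm1$ on $F$ and
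zeros elsewhere.

\begin{lemma}\label{lem:hanner}
Let $q$ be a positive integer and let $b=4^h$, where $h\geq0$ is an integer.
There are a set $I$ of $qb^2$ elements and two families $\cF,\cG$ of its subsets
with the following properties.
\begin{itemize}
\item[(i)] Members of $\cF$ have $qb$ elements, members of $\cG$ have $b$ elements,
$|\cF|\leq2^{4qb}$, and $|\cG|\leq q2^b$.
\item[(ii)] $\|e\|_{q,b}:=\max_{F\in\cF}\sum_{i\in F}|e_i|$ is a norm on $\bR^I$.
Its unit ball is the convex hull of the signed indicators of members of $\cG$.
\item[(iii)] If $f$ is drawn uniformly from the signed indicators of members of
$\cF$, then
\[
\bE|f^Te|\geq\frac{\|e\|_{q,b}}{b\sqrt{6q}}\qquad\forall e\in\bR^I .
\]
\end{itemize}
\end{lemma}

\paragraph{Example 1.} Let the rows of $\Gamma$ be the signed indicators of members
of $\cF$, and take $\|\cdot\|=\|\cdot\|_{q,b}$ and $y=f$. Then (\ref{config}) holds
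with $\kappa=1$ and $\theta\nu=b\sqrt{q/6}$. We obtain a problem with
\begin{equation}\label{ex1}
K\leq2^{5qb},\qquad L\leq q4^b,\qquad \hbox{gap}\geq c\,b\sqrt q .
\end{equation}

This example also has a geometric meaning. Maurey's theorem \cite{Maurey} extends an
operator from a subspace of $X$ into $Y$ to all of $X$, increasing its norm by at
most the type 2 constant of $X$ times the cotype 2 constant of $Y$. For $q=1$,
$X=\ell_\infty^n$ and $Y=(\bR^I,\|\cdot\|_{1,b})$, both constants are $O(\sqrt b)$.
By (\ref{trace}) below, every extension of the isometry $\Gamma e\mapsto e$ has
norm at least $b/\sqrt6$. So Maurey's product is attained, up to an absolute
constant, with both factors large.

\paragraph{Example 2.} The following classical configuration covers small $L$.
Let the rows of $\Gamma$ form a $1/2$-net of the unit sphere of $\bR^\nu$, with at
most $5^\nu$ points (one point if $\nu=1$). Take $\|\cdot\|=\|\cdot\|_2$, and let $y$
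be uniform on $\{\pm\nu^{-1/2}\}^\nu$. Khinchin's inequality with the sharp constant
\cite{Szarek} reads
\begin{equation}\label{khin}
\bE\Big|\sum_i\varepsilon_ie_i\Big|\geq\|e\|_2/\sqrt2
\end{equation}
for independent random signs $\varepsilon_i$. It gives (\ref{config}) with
$\kappa=2$ and $\theta=(2\nu)^{-1/2}$. With $\nu=\max[1,\lfloor\log_5K\rfloor]$, we get
for every $K$ a problem with $L=1$ and gap at least $c\sqrt{\ln(2K)}$.

\subsection{The case $L\geq K$}
This case does not follow by symmetry, since estimation treats the signal set and
the loss differently. We need a way to approximate a body by a polytope with few
vertices.

\begin{lemma}\label{lem:few}
Let nonzero vectors $u_1,\dots,u_J$ span $\bR^N$, let
$Q=\{v:|u_j^Tv|\leq1,\ j\leq J\}$, and let $s\geq1$. There is a set $V\subset Q$
with $|V|\leq O(1)Ne^{3s}$ such that
\[
\Big\{x\in Q:\ \sum_j(u_j^Tx)^2\leq s\Big\}\subset4\,\conv(\pm V).
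\]
\end{lemma}

\paragraph{Example 3.} Take $I,\cF,\cG$ from Lemma \ref{lem:hanner} with $q=1$. Let
$p$ be a positive integer and let $M=pb^2$. By Kashin's theorem \cite{Kashin}, there
are an absolute constant $c_0>0$ and a union $u_1,\dots,u_{2M}$ of two orthonormal
bases of $\bR^M$ such that
\begin{equation}\label{kashin}
\frac1{2M}\sum_j|u_j^Tz|\geq c_0\frac{\|z\|_2}{\sqrt M}\qquad\forall z\in\bR^M .
\end{equation}
(Large subspaces of $\ell_\infty$ of this kind go back to \cite{FJ}.) We identify
$\bR^\nu$, $\nu=b^2M$, with the space of $I\times M$ matrices $e$ with rows
$e_i^T$, $i\in I$. The rows of $\Gamma$ are the linear forms $e\mapsto f^Teu_j$, where
$f$ runs over the signed indicators of members of $\cF$ and $j\leq2M$. Thus
\[
\|\Gamma e\|_\infty=\max_j\|eu_j\|_{1,b},\qquad n\leq2M2^{5b}\leq pe^{6b}.
\]
Let $y=fu_j^T$, with $f$ and $j$ independent and uniform. For every $j_0$,
(\ref{kashin}) and Lemma \ref{lem:hanner}(iii) give
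\[
\bE|f^Teu_j|\geq\frac{c_0}{\sqrt M}\bE\|e^Tf\|_2
\geq\frac{c_0}{\sqrt M}\bE|f^Teu_{j_0}|
\geq\frac{c_0}{b\sqrt{6M}}\|eu_{j_0}\|_{1,b}.
\]
So the second relation in (\ref{config}) holds with
$\theta\nu=c_0b^2\sqrt{p/6}$.

Next we define the loss. For $G\in\cG$, let $Q_G$ consist of the matrices whose rows
vanish outside $G$ and satisfy $|u_j^Te_i|\leq1$ for all $i\in G$ and all $j$. Apply
Lemma \ref{lem:few} to $Q_G$, with $N=bM$ and $s=2pb$, to get a set $V_G\subset Q_G$.
Let $V=\bigcup_GV_G$, and let $\|\cdot\|$ have the unit ball $\conv(\pm V)$. For an
absolute constant $C_1\geq6$,
\[
|V|\leq O(1)\,2^b\,pb^3e^{6pb}\leq e^{C_1pb}.
\]
By Lemma \ref{lem:hanner}(ii), $\|\Gamma v\|_\infty\leq1$ for all $v\in V$. Hence $y$
takes its values in $\cB_*$.

It remains to bound $\kappa$, which will also show that $V$ spans $\bR^\nu$.
Let $\|\Gamma e\|_\infty\leq1$, and put
\[
\tau_i=\frac{\|e_i\|_2}{\sqrt M}+\frac1b,\qquad i\in I.
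\]
By (\ref{kashin}), the vector with entries $\|e_i\|_2/\sqrt M$ is dominated by
$c_0^{-1}$ times the average over $j$ of the vectors $(|u_j^Te_i|)_{i\in I}$. Each of
these has $\|\cdot\|_{1,b}$-norm at most 1, and the all-ones vector has norm $b$.
Therefore $\|\tau\|_{1,b}\leq c_1:=1+1/c_0$.

By Lemma \ref{lem:hanner}(ii), $\tau/c_1$ is a convex combination of signed
indicators $\eta$ of sets $G\in\cG$. So $e/(c_1b)$ is the same convex combination of
the matrices $e^\eta$ with rows given by $e_i^\eta=\eta_ie_i/(b\tau_i)$. Since
$|u_j^Te_i|\leq1\leq b\tau_i$, we have $e^\eta\in Q_G$. Moreover,
\[
\sum_{i\in G}\sum_j(u_j^Te_i^\eta)^2
=\sum_{i\in G}\frac{2\|e_i\|_2^2}{b^2\tau_i^2}\leq\frac{2M}b=s .
\]
Thus $\|e^\eta\|\leq4$, and (\ref{config}) holds with $\kappa=4c_1b$.
Lemma \ref{lem:proj} now yields a problem with
\begin{equation}\label{ex3}
K\leq pe^{6b},\qquad L\leq e^{C_1pb},\qquad\hbox{gap}\geq c\,b\sqrt p .
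\end{equation}

\paragraph{Example 4.} To cover small $K$ we use the noise, in the spirit of
\cite{DJ}. Let $s$ be a positive integer, and put $m=n=\nu=s^3$, $A=B=I_n$ and
$\sigma=1/s$. Let $\cX$ be the unit Euclidean ball, so that $K=1$.
Lemma \ref{lem:few} for $Q=[-1,1]^n$ gives a set $V\subset Q$ with $|V|\leq e^{C_2s}$,
where $C_2$ is an absolute constant. The norm with unit ball $\conv(\pm V)$ satisfies
\[
\|z\|_\infty\leq\|z\|\leq4\max\big[\|z\|_\infty,\ \|z\|_2/\sqrt s\big].
\]
For the polyhedral estimate with contrast $I_n$, the error $z=\widehat{x}-x$ obeys
$\|z\|_2\leq2$ and $\|z\|_\infty\leq2\sigma\|\xi\|_\infty$. As
$\bE\|\xi\|_\infty\leq\sqrt{2\ln(2n)}$, we get $\Risk[\wpoly]\leq O(1)/\sqrt s$.

Now let a linear estimate $H^T\omega$ have risk $R\leq1/2$. By Jensen's inequality, the
bias at the $i$-th basis vector is at most $R$. Hence $H_{ii}\geq1/2$ for all $i$. The
signal $x=0$ gives $\sigma\bE\|H^T\xi\|\leq R$. By the equivalence of moments of
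Gaussian vectors \cite[Corollary 3.2]{LT},
$(\bE\|H^T\xi\|^2)^{1/2}\leq O(1)R/\sigma$. Each $v^T\xi$, $v\in V$, has variance at most
$n$, so $\bE\max_{v\in V}(v^T\xi)^2\leq4n\ln(2|V|)\leq O(1)ns$. Consequently,
\[
\frac n2\leq\Tr(H)=\bE\{\xi^TH^T\xi\}
\leq\bE\Big\{\max_{v\in V}|v^T\xi|\ \|H^T\xi\|\Big\}
\leq O(1)\sqrt{ns}\,\frac R\sigma=O(1)nR .
\]
Thus $\RiskLin\geq c$, and the gap is at least $c\sqrt s$.

For $\ln L\geq C_2$, take $s=\lfloor C_2^{-1}\ln L\rfloor$. For smaller $L$, use Example 2
with $\nu=1$. In this way we get, for every $L$, a problem with $K=1$ and gap at least
$c\sqrt{\ln(2L)}$.

\subsection{Choosing the parameters}
We complete the proof of Proposition \ref{prop:low}. Let $D$ and $\Delta$ be as in
(\ref{theta}). It suffices to find a problem whose ellitopic dimensions are at most
$K$ and $L$.

If $\Delta<2C_1$, then $\vartheta\leq O(1)\sqrt D$. We use Example 2 when $K\geq L$, and
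Example 4 when $K<L$.

Let $\Delta\geq2C_1\geq12$. Then $1\leq D\leq\min[K,L]$, $\min[K,L]\geq2$ and $\Delta\leq D$.
Let $b\geq1$ be the largest power of 4 not exceeding $\Delta/(2C_1)$, and put
$r=\lfloor D/(2C_1b)\rfloor\geq1$. Then $b^2r\geq cD\Delta$, and
\[
e^{C_1rb}\leq e^{D/2}\leq\max[K,L],\qquad
re^{6b}\leq\frac D{12}e^{\Delta}=\frac{2D+\min[K,L]}{12}\leq\min[K,L].
\]
When $K\geq L$, we use (\ref{ex1}) with $q=r$. When $K<L$, we use (\ref{ex3}) with $p=r$.
In both cases the gap is at least $c\sqrt{D\Delta}$.

Only Example 4 does not come from Lemma \ref{lem:proj}. It is used only when $K<L$ and
$\Delta<2C_1$, which implies $K<e^{2C_1}\ln(2L)$. This proves the last claim of the
proposition.\qed

\appendix
\section{Proofs for Section \ref{sec:main}}\label{app:A}
\subsection{Proof of Lemma \ref{lem:lin}}
Let $G=\Xi+A^T\Theta A\succ0$ and $z=G^{-1}(\sigma A^T\Theta\xi-\Xi x)$. Then
$H^T\omega-Bx=Bz$, and
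\[
x^T\Xi x+\sigma^2\xi^T\Theta\xi-z^TGz
=(x+z)^T\Xi(x+z)+(\sigma\xi-Az)^T\Theta(\sigma\xi-Az)\geq0 .
\]
The matrix inequality in (\ref{design}) gives $y^TBz\leq y^T\Lambda y+z^TGz$ for all $y$.
Maximizing over $y\in\cB_*$, we get
$\|Bz\|\leq\phi_\cS(\lambda)+\phi_\cT(\mu)+\sigma^2\xi^T\Theta\xi$ for $x\in\cX$. It remains
to take expectations. Increasing $\mu$ preserves feasibility, so the restriction
$\mu>0$ does not change the infimum.\qed

\subsection{Proof of Proposition \ref{prop:up}}
We use two facts about a centered Gaussian vector $\zeta$ and closed convex sets
$Z,Z'$ which are symmetric about the origin.
\begin{itemize}
\item {\em Anderson's inequality} \cite{Anderson}: $\Prob\{\zeta+u\in Z\}\leq\Prob\{\zeta\in Z\}$
for every $u$, and $\Prob\{\zeta\in Z\}$ does not increase when the covariance matrix
of $\zeta$ increases in the order $\succeq$.
\item {\em The Gaussian correlation inequality} \cite{Royen}:
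$\Prob\{\zeta\in Z\cap Z'\}\geq\Prob\{\zeta\in Z\}\Prob\{\zeta\in Z'\}$.
\end{itemize}
Using a correlation inequality to replace $\ln K$ by $\ln(2+K/d)$ is an idea from
discrepancy theory, see \cite{Gluskin}.

\paragraph{Duality.} Problem (\ref{design}) is strictly feasible, so its Lagrange dual
is solvable and has the same value. Write the multiplier of the matrix inequality as
$[-V;U][-V;U]^T$, where $U$ and $V$ have $R$ columns. The dual then reads
\begin{equation}\label{dual}
\Opt_\chi=\max_{U,V,\,t\in\cT,\,s\in\cS}\left\{\Tr(V^TBU):
\begin{array}{l}
\Tr(U^TT_kU)\leq t_k,\ k\leq K,\\
\Tr(V^TS_\ell V)\leq s_\ell,\ \ell\leq L,\\
AUU^TA^T\preceq\sigma^2\chi^2I_m
\end{array}\right\}.
\end{equation}
The constraints are preserved when $U$ and $V$ are multiplied on the right by orthogonal
matrices, when columns are deleted, and when zero columns are added. By the singular
value decomposition, we may assume that $R$ is as large as we need and that
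\[
V^TBU=\mathrm{Diag}\{w_1,\dots,w_R\},\qquad w_1\geq\dots\geq w_R\geq0,\qquad
\sum_iw_i\geq\Opt_\chi .
\]
Fix $\rho>\RiskOpt_{1/2}$, and put
\[
\alpha_d=2\sqrt{\ln(3+3K/d)},\qquad\beta_d=2\sqrt{\ln(3+3L/d)} .
\]

\begin{lemma}\label{lem:key}
Let $1\leq d\leq N\leq R$ be integers. Put $a=\max\{\chi,\min[\sqrt{2N},\alpha_d]\}$ and
$b=\min[\sqrt{2N},\beta_d]$. Then
\[
dw_d+\sum_{i=d+1}^Nw_i\leq O(1)\,ab\rho .
\]
\end{lemma}

{\bf Proof.} Keep the first $N$ columns of $U$ and $V$, and let $g\sim\cN(0,I_N)$. We
first show that
\begin{equation}\label{mass}
\Prob\{Ug\in a\cX\}\geq e^{-d},\qquad\Prob\{Vg\in b\cB_*\}\geq e^{-d}.
\end{equation}
The event $\|g\|_2^2\leq2N$ has probability at least $1/2\geq e^{-d}$, and it implies
$Ug\in\sqrt{2N}\cX$. Next, $\bE\exp\{g^TWg/4\}\leq\sqrt2$ whenever $W\succeq0$ and
$\Tr(W)\leq1$. Hence
\[
\Prob\{g^TU^TT_kUg>\alpha_d^2t_k\}\leq\sqrt2e^{-\alpha_d^2/4}
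\leq\delta:=\frac d{2(d+K)} .
\]
By the correlation inequality,
$\Prob\{Ug\in\alpha_d\cX\}\geq(1-\delta)^K\geq e^{-2\delta K}\geq e^{-d}$. This proves the
first bound in (\ref{mass}). The second is proved in the same way.

Let $\widehat{w}$ be an estimate with $\Risk_{1/2}[\widehat{w}]<\rho$. Apply it to the
observation of the random signal $x=Ug/a$, with $g$ independent of $\xi$. By (\ref{mass}),
\[
\Prob\{\|\widehat{w}(\omega)-Bx\|\leq\rho\}\geq e^{-d}/2 .
\]
Given $\omega$, the vector $g$ is Gaussian with covariance matrix
$(I_N+(a\sigma)^{-2}U^TA^TAU)^{-1}$. This matrix is $\succeq I_N/2$, because $a\geq\chi$.
Anderson's inequality, applied conditionally on $\omega$, therefore gives
\[
\Prob\{\|BUg\|\leq\sqrt2a\rho\}\geq e^{-d}/2 .
\]
When this event and the event $Vg\in b\cB_*$ both occur,
\[
\sum_{i\leq N}w_ig_i^2=(Vg)^TBUg\leq\tau:=\sqrt2ab\rho .
\]
By the correlation inequality, they both occur with probability at least
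$e^{-2d}/2\geq e^{-3d}$.

We may assume that $w_d>0$. Put $\gamma=(e^8-1)/(2w_d)$. By concavity of the logarithm,
$\ln(1+2\gamma w_i)\geq8\min[1,w_i/w_d]$. Hence
\[
e^{-3d}\leq\Prob\Big\{\sum_{i\leq N}w_ig_i^2\leq\tau\Big\}
\leq e^{\gamma\tau}\prod_{i\leq N}(1+2\gamma w_i)^{-1/2}
\leq\exp\Big\{\gamma\tau-4d-4\sum_{i=d+1}^N\frac{w_i}{w_d}\Big\}.
\]
Taking logarithms and multiplying by $w_d$ proves the lemma.\qed

\paragraph{Summation.} Let $\bar k=\lceil\ln(2K)\rceil$ and $\bar l=\lceil\ln(2L)\rceil$.
For all $d$ we have $\alpha_d\leq O(1)\sqrt{\bar k}$ and $\beta_d\leq O(1)\sqrt{\bar l}$.
For $d\leq j$ we have $\alpha_d^2\leq\alpha_j^2+4\ln(j/d)$, and likewise for $\beta$.
Therefore
\begin{equation}\label{sums}
\sum_{d\leq j}\frac{\alpha_d}{\sqrt d}\leq O(1)\sqrt j\,\alpha_j,\qquad
\sum_{d\leq j}\frac{\beta_d}{\sqrt d}\leq O(1)\sqrt j\,\beta_j .
\end{equation}

Let $L\geq K$. Lemma \ref{lem:key} with $N=d$ gives
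$w_d\leq O(1)\rho(\chi+\alpha_d)/\sqrt d$. With $d=\bar l$ and $N=R$, it gives
$\sum_{i>\bar l}w_i\leq O(1)\rho(\chi+\alpha_{\bar l})\sqrt{\bar l}$. By (\ref{sums}),
\[
\sum_iw_i\leq O(1)\rho\sqrt{\bar l}\,(\chi+\alpha_{\bar l}).
\]
Here $\sqrt{\bar l}\,\alpha_{\bar l}\leq O(1)\vartheta$, as required.

Let $K\geq L$, and put $N_0=\lceil\chi^2\rceil$. Note that $a\leq2\chi$ whenever $N\leq N_0$.
We cover the indices by four ranges, some of which may be empty.
\begin{itemize}
\item For $d\leq\min[\bar l,N_0]$, the lemma with $N=d$ gives $w_d\leq O(1)\rho\chi/\sqrt d$.
These terms add up to at most $O(1)\rho\chi\sqrt{\bar l}$.
\item The terms with $\bar l<i\leq N_0$ add up to at most $O(1)\rho\chi\sqrt{\bar l}$, by the
lemma with $d=\bar l$ and $N=N_0$.
\item For $N_0<d\leq\bar k$, the lemma with $N=d$ has $a\leq\sqrt{2d}$ and gives
$w_d\leq O(1)\rho\beta_d/\sqrt d$. By (\ref{sums}), these terms add up to at most
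$O(1)\rho\sqrt{\bar k}\,\beta_{\bar k}$.
\item The terms with $i>\bar k$ add up to at most
$O(1)\rho(\chi+\sqrt{\bar k})\beta_{\bar k}$, by the lemma with $d=\bar k$ and $N=R$.
\end{itemize}
Here $\sqrt{\bar k}\,\beta_{\bar k}\leq O(1)\vartheta$ and
$\beta_{\bar k}\leq O(1)\sqrt{\bar l}$.

In both cases, letting $\rho\downarrow\RiskOpt_{1/2}$ yields (\ref{up}).\qed

\subsection{Proof of Corollary \ref{cor:exact}}
Since $\sqrt{\ln(2L)}\leq O(1)\vartheta$, the upper bounds follow from Lemma \ref{lem:lin},
Proposition \ref{prop:up} and (\ref{median}). Since $\Opt_\chi\geq\Opt_1\geq\RiskLin$,
Proposition \ref{prop:low} shows that both suprema are at least $c\vartheta$.

To obtain the term $\chi\sqrt{\ln(2L)}$, take $m=n=\nu=\max[1,\lfloor\log_5L\rfloor]$,
$A=B=I_n$ and $\sigma=1$. Let $\cX=\{x:x^Tx\leq\chi^2n\}$ and
$\cB_*=\{y:(v_\ell^Ty)^2\leq1,\ \ell\leq L\}$, where the unit vectors $\pm v_\ell$ form a
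$1/2$-net of the sphere. Then $\|\cdot\|\leq2\|\cdot\|_2$, so the estimate
$\widehat{w}=\omega$ has risk at most $2\sqrt n$. The matrices $U=\chi I_n$ and $V=I_n$ are
feasible for (\ref{dual}), so $\Opt_\chi\geq\chi n$. The ratio is at least
$\chi\sqrt n/2$.\qed

\section{Proofs for Section \ref{sec:ex}}\label{app:B}
\subsection{Proof of Lemma \ref{lem:proj}}
The set $\{\bE\{\varphi(y)y\}:|\varphi|\leq1\}$ is convex and compact, and its support
function is $e\mapsto\bE|y^Te|$. By (\ref{config}), it contains every row of $\Gamma$
multiplied by $\theta$. In other words, there is a function $x(y)$ with values in $\cX$
such that $\bE\{x(y)y^T\}=\theta\Gamma$. For every $W\in\bR^{\nu\times n}$ it follows that
\begin{equation}\label{trace}
\max_{x\in\cX}\|Wx\|\geq\bE\{y^TWx(y)\}=\theta\,\Tr(W\Gamma).
\end{equation}

Let the estimate $H^T\omega$ have risk $R$. By Jensen's inequality,
$\|(B-H^TA)x\|\leq R$ on $\cX$. The signal $x=0$ gives
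$R\geq\sigma\sqrt{2/\pi}\,\|Hy\|_2$ for all $y\in\cB_*$. Now apply (\ref{trace}) to
$W=B-H^TA$. Since $B\Gamma=I_\nu$ and $A\Gamma=\sigma^2\Gamma$,
\[
R\geq\theta\nu-\sigma^2\bE\{(Hy)^Tx(y)\}
\geq\theta\nu-\sigma\sqrt{\pi n/2}\,R\geq\theta\nu-R .
\]
Thus $R\geq\theta\nu/2$.

Let $H$ be an orthogonal contrast, and let $z=\widehat{x}-x$. Then $\|z\|_\infty\leq2$, and
(\ref{poly}) gives $\|H^TAz\|_\infty\leq2\sigma\|H^T\xi\|_\infty\leq2\sigma\|\xi\|_2$.
Since $P$ is an orthogonal projector,
$\|(I_n-P)z\|_2\leq\|Az\|_2\leq2\sigma\sqrt n\|\xi\|_2$. Hence
\[
\|Bz\|\leq\kappa\|Pz\|_\infty\leq\kappa\big(2+2\sigma\sqrt n\|\xi\|_2\big).
\]
The expectation of the right-hand side is at most $\kappa(2+2\sigma n)=3\kappa$.\qed

\subsection{Proof of Lemma \ref{lem:hanner}}
\paragraph{Construction.} Let $I_h=(\{1,2\}\times\{1,2,3,4\})^h$. A vector
$e\in\bR^{I_h}$, $h\geq1$, consists of eight blocks $e^{jj'}\in\bR^{I_{h-1}}$. Define norms by
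$|e|_0=|e|$ and
\[
|e|_h=\sum_{j=1}^2\max_{j'\leq4}|e^{jj'}|_{h-1}.
\]
The conjugate norms satisfy $|y|_h^*=\max_{j\leq2}\sum_{j'\leq4}|y^{jj'}|_{h-1}^*$. Thus
\[
|e|_h=\max_{F\in\cF_h}\sum_{i\in F}|e_i|,\qquad
|y|_h^*=\max_{G\in\cG_h}\sum_{i\in G}|y_i|,
\]
where $\cF_0=\cG_0=\{I_0\}$ and the other families are formed as follows.
\begin{itemize}
\item A member of $\cF_h$ selects, for each $j$, one $j'$ and a member of $\cF_{h-1}$ in the
block $jj'$. It has $2^h$ elements. From $|\cF_h|=(4|\cF_{h-1}|)^2$ we get
$\log_2|\cF_h|=4(2^h-1)$.
\item A member of $\cG_h$ selects one $j$ and, for each $j'$, a member of $\cG_{h-1}$ in the
block $jj'$. It has $4^h$ elements. From $|\cG_h|=2|\cG_{h-1}|^4$ we get
$\log_2|\cG_h|=(4^h-1)/3$.
\end{itemize}
Let $I$ be the disjoint union of $q2^h$ copies of $I_h$, so that $|I|=qb^2$. Let
$\|\cdot\|_{q,b}$ be the sum of the norms $|\cdot|_h$ over the copies. A member of $\cF$ is a
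union of members of $\cF_h$, one from each copy. A member of $\cG$ is a member of $\cG_h$ in
a single copy. Then $|\cF|\leq2^{4qb}$ and $|\cG|\leq q\sqrt b\,2^{(b-1)/3}\leq q2^b$, which
gives (i). The norm conjugate to $\|\cdot\|_{q,b}$ is $\max_{G\in\cG}\sum_{i\in G}|y_i|$,
which gives (ii).

\paragraph{Proof of (iii).} A uniformly distributed $F\in\cF$ is obtained by making all
selections of $j'$ independently and uniformly. In particular, $\Prob\{i\in F\}=4^{-h}=1/b$
for every $i$. Fix $F_0\in\cF$ and $i\in F_0$. We claim that
\begin{equation}\label{overlap}
\bE\big\{|F\cap F_0|\ \big|\ i\in F\big\}\leq3q .
\end{equation}
Let $1\leq t\leq h$. In the copy which contains $i$, exactly $2^{t-1}$ elements of $F_0$ share
the first $h-t$ pairs $(j,j')$ with $i$ and differ from it in the next pair. They differ
from $i$ in the entry $j$ of that pair, because within $F_0$ this entry and the preceding
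pairs determine $j'$. Given $i\in F$, each of them therefore belongs to $F$ with probability
$4^{-t}$. Each of the other copies contributes $2^h4^{-h}$ to the expectation. So the
left-hand side of (\ref{overlap}) is at most
\[
1+\sum_{t\geq1}2^{t-1}4^{-t}+q2^h2^{-h}=\frac32+q\leq3q .
\]
The uneven branching, 2 against 4, is what makes this series converge.

Given $e$, choose $F_0$ with $\|e\|_{q,b}=\sum_{i\in F_0}|e_i|$. We apply (\ref{khin}), the
Cauchy--Schwarz inequality, and then Jensen's inequality with (\ref{overlap}):
\begin{align*}
\sqrt2\,\bE|f^Te|&\geq\bE\Big(\sum_{i\in F\cap F_0}e_i^2\Big)^{1/2}
\geq\bE\sum_{i\in F\cap F_0}\frac{|e_i|}{\sqrt{|F\cap F_0|}}\\
&=\frac1b\sum_{i\in F_0}|e_i|\ \bE\big\{|F\cap F_0|^{-1/2}\ \big|\ i\in F\big\}
\geq\frac{\|e\|_{q,b}}{b\sqrt{3q}} .
\end{align*}
This proves (iii).\qed

\subsection{Proof of Lemma \ref{lem:few}}
We use the $\varepsilon$-net theorem of Haussler and Welzl \cite{HW} in the following form.
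For a probability distribution on $\bR^N$ and $0<\delta\leq1/2$, there is a set of at most
$O(1)N\delta^{-1}\ln(1/\delta)$ points of its support which meets every closed half-space of
probability at least $\delta$. The use of this theorem for polytopal approximation is due to
Nasz\'odi \cite{Naszodi}. Our task is to find a suitable distribution.

Let $\varphi(t)=\cos^2t$ for $|t|\leq\pi/2$, and $\varphi(t)=0$ otherwise. Let $\psi$ be the
probability density on $\bR^N$ proportional to $\prod_j\varphi(u_j^Tv)$. It is even and is
supported on $\frac\pi2Q$. Let $x\in Q$ satisfy $\sum_j(u_j^Tx)^2\leq s$. Put $z=x/2$ and
$\zeta_j=u_j^Tz$, so that $|\zeta_j|\leq1/2$. We claim that
\begin{equation}\label{aff}
\int\sqrt{\psi(v-z)\psi(v+z)}\,dv\geq\prod_j(1-2\zeta_j^2)
\geq\exp\Big\{-4\sum_j\zeta_j^2\Big\}\geq e^{-s}.
\end{equation}
Only the first inequality needs proof. The functions
\[
\varphi_j(t):=\sqrt{\varphi(t-\zeta_j)\varphi(t+\zeta_j)}=\max[\varphi(t)-\sin^2\zeta_j,0]
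\]
are even and log-concave, and so is $\varphi$. In the integral $\int\prod_j\varphi(u_j^Tv)dv$,
replace the factors $\varphi$ by $\varphi_j$ one at a time.

Just before the $j$-th replacement, the integral equals $\int_{-\pi/2}^{\pi/2}\varphi(t)\varrho(t)dt$.
Here $\varrho(t)$ is, up to a constant factor, the integral of the product of the other
factors over the hyperplane $u_j^Tv=t$. The function $\varrho$ is even, and it is log-concave
by Pr\'ekopa's theorem \cite{Prekopa}. So it is nonincreasing on $[0,\pi/2]$. Therefore, with
all integrals taken over $[-\pi/2,\pi/2]$, we have $\int\cos(2t)\varrho(t)dt\geq0$, that is,
$\int\varrho\leq2\int\varphi\varrho$. It follows that
\[
\int\varphi_j\varrho\geq\int\varphi\varrho-\zeta_j^2\int\varrho
\geq(1-2\zeta_j^2)\int\varphi\varrho .
\]
Multiplying these bounds proves (\ref{aff}).

The integrand in (\ref{aff}) is even in $v$. For every $y\neq0$, the Cauchy--Schwarz inequality
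then gives
\[
e^{-s}\leq2\int_{y^Tv\geq0}\sqrt{\psi(v-z)\psi(v+z)}\,dv
\leq2\Big(\int_{y^Tv\geq y^Tz}\psi(v)\,dv\Big)^{1/2}.
\]
So every closed half-space containing $z$ has probability at least $\delta=e^{-2s}/4$.

Let $V'\subset\frac\pi2Q$ be the set given by the $\varepsilon$-net theorem for this $\delta$.
It does not depend on $x$, and $|V'|\leq O(1)Ne^{3s}$. It meets every closed half-space
containing $z$, so $z\in\conv(V')$. For $V=\frac2\pi V'\subset Q$ we conclude that
$x\in\pi\,\conv(V)\subset4\,\conv(\pm V)$.\qed

\begin{thebibliography}{99}
\bibitem{Anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{BJN} Y. Bekri, A. Juditsky and A. Nemirovski. First order algorithms for computing
linear and polyhedral estimates. arXiv:2312.14691, 2023.
\bibitem{CW} J. Creutzig and P. Wojtaszczyk. Linear vs.\ nonlinear algorithms for linear
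problems. {\em J. Complexity} 20, 2004.
\bibitem{DJ} D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error.
{\em Probab. Theory Related Fields} 99, 1994.
\bibitem{FJ} T. Figiel and W.~B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of
the Gordon--Lewis constant. {\em Israel J. Math.} 37, 1980.
\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical
sections of convex bodies. {\em Acta Math.} 139, 1977.
\bibitem{Gluskin} E. Gluskin. Extremal properties of orthogonal parallelepipeds and their
applications to the geometry of Banach spaces. {\em Math. USSR-Sb.} 64, 1989.
\bibitem{HW} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries.
{\em Discrete Comput. Geom.} 2, 1987.
\bibitem{JNa} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian
observation scheme under $\|\cdot\|_2^2$-loss. {\em Ann. Statist.} 46, 2018.
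\bibitem{JNb} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect
observations. {\em Math. Stat. Learn.} 1, 2018.
\bibitem{JNpoly} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via
indirect observations. {\em Electron. J. Stat.} 14, 2020.
\bibitem{PUP} A. Juditsky and A. Nemirovski. {\em Statistical Inference via Convex
Optimization}. Princeton University Press, 2020.
\bibitem{Kashin} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth
functions. {\em Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{LT} M. Ledoux and M. Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.
\bibitem{Maurey} B. Maurey. Un th\'eor\`eme de prolongement. {\em C. R. Acad. Sci. Paris
S\'er. A} 279, 1974.
\bibitem{Naszodi} M. Nasz\'odi. Approximating a convex body by a polytope using the
epsilon-net theorem. {\em Discrete Comput. Geom.} 61, 2019.
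\bibitem{NRT} A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over
intersection of ellipsoids with common center. {\em Math. Program.} 86, 1999.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions.
{\em Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{Royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to
some multivariate gamma distributions. {\em Far East J. Theor. Stat.} 48, 2014.
\bibitem{Szarek} S. Szarek. On the best constants in the Khinchin inequality.
{\em Studia Math.} 58, 1976.
\bibitem{TJ} N. Tomczak-Jaegermann. {\em Banach--Mazur Distances and Finite-Dimensional
Operator Ideals}. Longman, 1989.
\end{thebibliography}
\end{document}
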